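# On the smallest groups that can descramble a neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network descrambling makes a hidden layer readable by smoothing its preactivations with an element of a matrix group. Sule, Spencer and Czaja solved this problem for $O(n)$ and proposed passing to other groups. We prove a lower bound for every closed subgroup of $O(n)$ in terms of its dimension alone, and construct groups that attain it. For a randomly oriented layer of width $n$ with $r\ge\log n$ equal nonzero singular values, the least expected normalized loss over groups of dimension at most $p$ has order
$$(r/n)^4+\min\{1,(nr/p)^5\}.$$
Thus a dimension of order $n^{9/5}r^{1/5}$ is necessary and sufficient to match $O(n)$ up to a constant factor. For the worst orientation the exponent 5 becomes 4, and dimension of order $n^2$ is necessary. Both bounds extend to arbitrary spectra.

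## 1 Introduction

The hidden layers of a fully connected neural network (NN) come in no meaningful basis, which makes their weights hard to read. Amey, Keeley, Choudhury and Kuprov [1] proposed searching a matrix group for a basis in which the hidden signals are smooth. Sule, Spencer and Czaja [2] showed that, over the orthogonal group, this search matches principal components with Fourier modes. They closed by calling for other groups and other losses. This paper determines how far the group can be shrunk before their optimum is lost.

### 1.1 Descrambling over a group

Let $S\in\mathbb R^{n\times N}$ hold the preactivations of a layer of width $n\ge3$ on $N$ inputs. Its singular values, padded with zeros, are $\sigma_1\ge\dots\ge\sigma_n$. Smoothness descrambling over a closed subgroup $G\le O(n)$ minimizes $\|DgS\|_F^2$ over $g\in G$.

Here $D$ is the periodic finite-difference or Fourier second derivative with unit grid spacing. The matrix $D^\top D$ has an orthonormal trigonometric eigenbasis $t_1,\dots,t_n$, with eigenvalues $\omega_j=16\sin^4(\pi\lfloor j/2\rfloor/n)$ or $\omega_j=(2\pi\lfloor j/2\rfloor/n)^4$ respectively. In both cases
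$$\omega_1=0,\qquad (j/n)^4\le\omega_j\le(\pi j/n)^4\quad(j\ge2).\tag{1}$$
The solution in [2, Lemma 1], obtained from Brockett's problem [3], gives
$$\min_{g\in O(n)}\|DgS\|_F^2=\sum_i\sigma_i^2\omega_i.\tag{2}$$

For a proper subgroup, the minimum also depends on the orientation of $S$. With $Q$ Haar distributed on $O(n)$ in the first expression, define
$$\mathrm{Avg}(G,S)=\mathbb E\min_{g\in G}\|DgQS\|_F^2,\qquad \mathrm{Max}(G,S)=\max_{Q\in O(n)}\min_{g\in G}\|DgQS\|_F^2.$$
Throughout, $n\le p\le n^2$ and
$$\theta_i=\min\{1,in/p\}.$$
The condition $\dim G\le p$ allows all finite groups, and puts no limit on the number of components of $G$.

### 1.2 Aims and summary of results

We want the analogue of (2) for the best group of a given dimension. The results are as follows.

**1.** For every closed group of dimension at most $p$, the $i$th principal component costs at least a constant times $\omega_i+\theta_i^5$ on average, and $\theta_i^4$ in the worst case, once $i\ge\log n$ (Theorem 1). The logarithm is necessary (Remark 3).

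**2.** One explicit group attains both bounds for all spectra simultaneously (Theorem 2). This yields the threshold $n^{9/5}r^{1/5}$ (Section 3).

**3.** Suppose a randomly oriented layer has stable rank $r\gg\log n$. Then a group of dimension $o(nr)$ has a negligible effect on any fixed Lipschitz loss (Theorem 3).

As far as we know, (2) was the only lower bound available for descrambling over a general subgroup. The closest work on groups is by Breuillard and Pisier [4]. They used Jordan's theorem to bound the metric entropy of finite and amenable unitary groups, and the correlation of such groups with a random matrix. Lemma 2 and Theorem 3 extend their argument. Green [5] and Sah, Sawhney and Zhao [6] bounded the widths of finite orbits. Gorodski, Lange, Lytchak and Mendes [7] proved a diameter gap for quotients of spheres by arbitrary nontransitive compact groups, using normalizers of isotypic actions as we do below.

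These results do not give a trade-off with $\dim G$, and counting group elements stops working at $p\approx nr$. Beyond that point we show that a large group must nearly preserve many quadratic functions, whose random values smooth signals cannot reproduce. The counting method in this step is Warren's [8].

## 2 Results

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\Pi_L$ for orthogonal projection onto $L$. An *$r$-frame* is an $n\times r$ matrix with orthonormal columns.

We use the following published facts.

**(F1)** Let $W$ be a nontrivial irreducible module of a complex simple Lie algebra $\mathfrak h$, with $\dim W\le\frac14\dim\mathfrak h$. Then $\mathfrak h$ is classical and $W$ is its natural module or the dual. This is read from the list of irreducible modules of dimension below $\dim\mathfrak h$ in [9].

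**(F2)** A compact Lie group has a finite subgroup meeting every component [10, Lemme 5.11]. A finite subgroup of $GL_n(\mathbb C)$ has an abelian subgroup of index at most $(n+1)!$ for $n\ge71$, and hence at most $n^{Cn}$ for all $n\ge3$ [11]. The second statement uses the classification of finite simple groups.

**(F3)** For $\nu\ge\tau\ge1$, any $\nu$ real polynomials of degree at most $d$ in $\tau$ variables realize at most $(8ed\nu/\tau)^\tau$ sign vectors in $\{-,0,+\}^\nu$ [8, 12].

**(F4)** The following estimates are standard [13].

- A subset of a ball of radius $R$ in a $d$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^d$.
- A standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$.
- A convex body $B\subset\mathbb R^d$ satisfies $\mathrm{vol}(B)^{1/d}\le Cd^{-1}\mathbb E\sup_{x\in B}\langle\gamma,x\rangle$, where $\gamma$ is standard Gaussian (Urysohn).
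- A function on $SO(n)$ that is 1-Lipschitz in the Frobenius norm is subgaussian about its mean, with parameter $C/\sqrt n$.

We begin with the structure of a closed group $G\le O(n)$. Write its Lie algebra as $\mathfrak g=\mathfrak z\oplus\bigoplus_i\mathfrak g_i$, with centre $\mathfrak z$ and simple ideals $\mathfrak g_i$. Note that $\dim\mathfrak z\le n$. Let $G_i=\exp\mathfrak g_i$, and let $V_i$ be the orthogonal complement of the vectors fixed by $G_i$. Put $p_i=\dim\mathfrak g_i$ and $n_i=\dim V_i$. Call $i$ *dominant* if $p_i\ge4n_i$.

**Lemma 1.**

(a) *If $i$ is dominant, then $V_i\cong\mathbb R^{d_i}\otimes\mathbb R^{m_i}$ isometrically, with $G_i$ acting irreducibly on the first factor and trivially on the second. Moreover $2p_i\le d_i^2\le8p_i$.*

(b) *The spaces $V_i$ with $i$ dominant are mutually orthogonal.*

(c) *The sum of $p_i$ over nondominant $i$ is at most $5n$.*

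*Proof.* (a) By (F1), $\mathfrak g_i$ is $\mathfrak{so}(a)$, $\mathfrak{su}(a)$ or $\mathfrak{sp}(a)$, and $V_i$ is a sum of copies of $\mathbb R^a$, $\mathbb C^a$ or $\mathbb H^a$. The pairs $(d_i,p_i)$ are $(a,a(a-1)/2)$, $(2a,a^2-1)$ and $(4a,a(2a+1))$, which satisfy the inequalities.

(b) Decompose $\mathbb C^n$ orthogonally into irreducible $\mathfrak g$-modules $W$. Each is a tensor product of irreducible modules of the simple ideals. Write $i\sim W$ if $\mathfrak g_i$ acts nontrivially on $W$, and let $w_i\ge2$ be the dimension of its tensor factor. Then $p_i\le w_i^2$, and $V_i\otimes\mathbb C$ is the sum of the $W$ with $i\sim W$. If distinct dominant indices $i,j$ shared a summand $W$, we would have
$$\dim W\ge w_iw_j\ge\sqrt{p_ip_j}\ge4\sqrt{n_in_j}\ge4\dim W,$$
which is impossible.

(c) Summing over nondominant indices only,
$$\sum_ip_i=\sum_W\dim W\sum_{i\sim W}\frac{p_i}{n_i}.$$
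Suppose an inner sum has $h\ge1$ terms, labelled so that $w_1$ is largest. The first term is less than 4. For any other term, $n_i\ge\dim W\ge2^{h-2}w_1w_i\ge2^{h-2}p_i$. So the inner sum is at most $4+(h-1)2^{2-h}\le5$. ∎

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that, for $0<\varepsilon\le1/2$, every closed $G\le O(n)$ contains an operator-norm $\varepsilon$-net $\mathcal N$ with*
$$\log|\mathcal N|\le C_1\big(\dim G\cdot\log(1/\varepsilon)+n\log(n/\varepsilon)\big).$$

*Proof.* By (F2), $G=G_{\rm dom}\,G_{\rm nd}\,(\exp\mathfrak z)\,F$, where the first two factors are the products of the dominant and nondominant $G_i$, and $F$ is finite. It suffices to multiply $\varepsilon/4$-nets of the four factors.

By Lemma 1, $G_{\rm dom}$ lies in a linear space of dimension $1+\sum d_i^2\le1+8\dim G$. An abelian subgroup of $O(n)$ spans a space of dimension at most $n$. Hence (F4) handles $G_{\rm dom}$ and $\exp\mathfrak z$. Together with (F2), it also handles $F$.

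Every element of $G_{\rm nd}$ lies in a maximal torus. The Lie algebra of this torus has a basis $\sqrt{-1}H_\alpha$, where the $H_\alpha$ are at most $n$ simple coroots. By the representation theory of $\mathfrak{sl}_2$, each $H_\alpha$ has integer eigenvalues of modulus less than $n$. The element therefore equals $\exp X$ with $X=2\pi\sqrt{-1}\sum x_\alpha H_\alpha$ and $x_\alpha\in[0,1]$, so $\|X\|\le2\pi n^2$. The exponential is 1-Lipschitz on skew-symmetric matrices. Lemma 1(c) now gives a net of size at most $(1+16\pi n^2/\varepsilon)^{5n}$. ∎

The last lemma says that a polynomial map with few variables cannot approximate a large set of matrices.

**Lemma 3.** *Let $M=\sum_{i=1}^bq_i^2$. Give $\mathbb R^M=\bigoplus_i\mathbb R^{q_i\times q_i}$ the norm*
$$\|X\|_K=\frac1M\sum_i\sqrt{q_i}\,\|X_i\|_*,$$
*with unit ball $K$. Let $P:\mathbb R^\tau\to\mathbb R^M$ be polynomial of degree at most 4, with $1\le\tau\le M/2$. Then for $0<\varepsilon\le1$,*
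$$\mathrm{vol}\big(5K\cap(P(\mathbb R^\tau)+\varepsilon K)\big)\le(C\varepsilon)^{M/2}.$$

*Proof.* By (F4), the nuclear unit ball $B_q\subset\mathbb R^{q\times q}$ has volume at most $(Cq^{-3/2})^{q^2}$, an estimate going back to [14]. Hence
$$\int e^{-\sqrt q\|X\|_*}\,dX=q^{-q^2/2}(q^2)!\,\mathrm{vol}(B_q)\le C^{q^2},$$
and so $\mathrm{vol}(K)\le e^M\int e^{-M\|X\|_K}dX\le C^M$.

Cauchy–Schwarz gives $\|X\|_K\le M^{-1/2}\|X\|_F$. Thus a coordinate cube of side $a$ has diameter at most $a$ in $\|\cdot\|_K$.

Only points of $P(\mathbb R^\tau)\cap6K$ matter. The half-open unit lattice cubes that meet $6K$ lie in $7K$, so there are at most $C^M$ of them. Divide each into half-open cubes of side $1/J$, where $J=\lceil1/\varepsilon\rceil$. Within one unit cube, the small cube containing $P(x)$ is determined by the signs of $M(J+1)$ polynomials of degree at most 4. By (F3), the image of $P$ meets at most
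$$\big(96eM/(\varepsilon\tau)\big)^\tau\le C^M\varepsilon^{-M/2}$$
of these small cubes. Each, enlarged by $\varepsilon K$, lies in a translate of $2\varepsilon K$ and has volume at most $(C\varepsilon)^M$. Multiplying the three bounds proves the lemma. ∎

### 2.1 Descrambling over an arbitrary group: lower bounds

The main step does not involve $D$. It says that no group of dimension $p$ can move all frames, or a typical frame, close to a fixed small subspace.

**Proposition 1.** *There are absolute constants $r_0,c_0>0$ with the following property. Let $G\le O(n)$ be closed with $\dim G\le p$. Let $r_0\le r\le n$, and let $L\subset\mathbb R^n$ be a subspace of dimension $\ell\le c_0\theta_rn$. Put*
$$\Delta(X)=\min_{g\in G}\|\Pi_{L^\perp}gX\|_F^2.$$
*Then*
$$\mathbb E\,\Delta(U)\ge c\,n^{-C/r}r\theta_r,\qquad \max_U\Delta(U)\ge c\,n^{-C/r}r,$$
*where the expectation is over uniformly random $r$-frames and the maximum is over all $r$-frames.*

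*Proof.* We first reduce to Gaussian matrices. Let $Z$ have at most $\min(r,\dim V')$ independent standard Gaussian columns in a subspace $V'$, and write $Z=UR$ by Gram–Schmidt. Then $\Delta(Z)\le\|Z\|^2\Delta(U)$. By (F4) and Markov's inequality, $\|Z\|^2\le64\dim V'$ with probability at least $3/4$. Hence
$$\mathbb P(\Delta(Z)>x)\ge\tfrac34\quad\Longrightarrow\quad\mathbb E\,\Delta(U)\ge\frac{x}{128\dim V'}.\tag{3}$$
If $V'=\mathbb R^n$, then $U$ is uniform. Adding columns to $U$ cannot decrease $\Delta(U)$.

Set $\delta=1/(24C_1)$ and $c_0=\delta/1024$, and take an integer $r_0\ge1/c_0$. Call $i$ *large* if $p_i\ge\delta rn_i$. Large indices are dominant. Let $V_+$ be the sum of their spaces $V_i$, and let $V_0=V_+^\perp$. Conjugation by $G$ permutes the simple ideals and preserves $p_i$ and $n_i$. Therefore $V_+$ and $V_0$ are $G$-invariant.

**Case 1: $\dim V_0\ge n/2$.** By Lemma 1, the restriction of $G$ to $V_0$ has dimension at most $n+5n+\delta rn\le2\delta rn$. By Lemma 2, this restriction has an $\varepsilon$-net of size at most $\varepsilon^{-nr/8}n^{C_1n}$.

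Let $Z$ be standard Gaussian of size $n\times r$. Let $\Pi$ project onto $V_0\cap L^\perp$, which has dimension at least $n/4$. If $\|Z\|_F^2\le25nr$ and $\Delta(Z)\le\varepsilon^2nr$, then some net element $g$ satisfies
$$\|\Pi g\Pi_{V_0}Z\|_F\le6\varepsilon\sqrt{nr}.$$
For fixed $g$, the left side is the length of a standard Gaussian vector $\gamma$ of dimension $d\ge nr/4$. Bounding its density gives $\mathbb P(\|\gamma\|\le x\sqrt d)\le(\sqrt e\,x)^d$. With $\varepsilon=n^{-8C_1/r}/4000$, we obtain
$$\mathbb P(\Delta(Z)\le\varepsilon^2nr)\le\tfrac1{25}+\varepsilon^{-nr/8}n^{C_1n}(20\varepsilon)^{nr/4}\le\tfrac14.$$
By (3), $\mathbb E\Delta(U)\ge cn^{-C/r}r$. This implies both claims.

**Case 2: $\dim V_+\ge n/2$.** Label the large indices $1,\dots,b$, and put
$$s=\lfloor\delta r/3\rfloor,\qquad q_i=sm_i,\qquad\mu=\sum_{i=1}^bm_i^2,\qquad M=\sum_{i=1}^bq_i^2=s^2\mu.$$
Then $s\ge\delta r/4\ge6$ and $2s\le r$. Since $d_i^2\ge2p_i\ge2\delta rd_im_i$, we have $d_i\ge6q_i$. Cauchy–Schwarz and Lemma 1(a) give
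$$\frac{n^2}4\le\Big(\sum_id_im_i\Big)^2\le8p\mu.\tag{4}$$
In particular $\ell\le\delta rn^2/(1024p)\le s\mu/8$.

We treat two choices of $V'$ together:

- For the expectation, take $V'=\mathbb R^n$ and $k_i=d_i$.
- For the maximum, take $k_i=6q_i$ and $V'=\bigoplus_i\mathbb R^{k_i}\otimes\mathbb R^{m_i}\subset V_+$.

Let $Z$ have $2s$ independent standard Gaussian columns in $V'$.

*Step 1: quadratic statistics.* For $X\in\mathbb R^{n\times2s}$, view the $V_i$-component of each column as a $d_i\times m_i$ matrix. Concatenate these matrices over the first $s$ columns to form $A_i(X)$, and over the last $s$ columns to form $B_i(X)$. Define
$$\Gamma(X)=\big(k_i^{-1/2}A_i(X)^\top B_i(X)\big)_{i=1}^b\in\mathbb R^M.$$

We claim that $\Gamma(Z)$ has density at most 1. Its blocks are independent, so consider one and drop the index. Conditionally on $A=A(Z)$, its $q$ columns are independent centred Gaussians with covariance $A^\top A/k$. Its density is thus at most
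$$(2\pi)^{-q^2/2}\,\mathbb E\det(A^\top A/k)^{-q/2}.$$
The determinant of $A^\top A$ is a product of independent $\chi^2_\nu$ variables, with $k-q<\nu\le k$. As $k\ge6q$,
$$\mathbb E(\chi_\nu^2)^{-q}=\prod_{j=1}^q(\nu-2j)^{-1}\le(2/k)^q.$$
Hence $\mathbb E(\chi^2_\nu/k)^{-q/2}\le2^{q/2}$, and the density is at most $\pi^{-q^2/2}\le1$.

*Step 2: the statistics attainable from $L$.* Let $\mathcal A$ be the algebra of operators on $V_+$ that commute with $G_1,\dots,G_b$, extended by zero on $V_0$. By Lemma 1 and Schur's lemma,
$$\mathcal A\cong\prod_{i=1}^b\mathrm{Mat}_{m_i}(\mathbb F_i),\qquad\mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\},\qquad\dim_{\mathbb R}\mathcal A\le4\mu.$$
The group $G$ acts on $\mathcal A$ by conjugation. The centre of $\mathcal A$ is a product of $b$ copies of $\mathbb R$ or $\mathbb C$, so it has at most $2^bb!$ automorphisms over $\mathbb R$. By the Skolem–Noether theorem, an automorphism of $\mathcal A$ that fixes the centre pointwise is inner. There is consequently a list of at most $2^bb!$ automorphisms $\psi$ such that every $g\in G$ satisfies
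$$gag^{-1}=x\,\psi(a)\,x'\qquad\text{for all }a\in\mathcal A,$$
for some listed $\psi$ and some $x,x'\in\mathcal A$.

Every entry of $\Gamma(X)$ has the form $\langle aX_u,X_v\rangle$, where $X_u,X_v$ are columns of $X$ and $a=k_i^{-1/2}I\otimes E_{\alpha\beta}\in\mathcal A$ for a matrix unit $E_{\alpha\beta}$. If the columns of $Y$ lie in $L$, the corresponding entry of $\Gamma(g^{-1}Y)$ is
$$\langle gag^{-1}Y_u,Y_v\rangle=\langle x\psi(a)x'Y_u,Y_v\rangle.$$
For fixed $\psi$, these entries form a polynomial map $P_\psi$ of degree at most 4 in $(x,x',Y)$. It has at most $8\mu+2s\ell\le M/2$ variables. Every $\Gamma(g^{-1}Y)$ lies in the image of one of these maps.

*Step 3: comparison.* Write $Z_i=\Pi_{V_i}Z$. Direct calculation gives
$$\mathbb E\|\Gamma(Z)\|_F^2=M,\qquad\mathbb E\sum_i\frac{q_i}{k_i}\|Z_i\|_F^2=2M.$$
With probability at least $22/25$, both random quantities are at most $25M$. On this event $\Gamma(Z)\in5K$, in the notation of Lemma 3.

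Suppose also that $\Delta(Z)\le\varepsilon^2M$, with $\varepsilon\le1/6$. Then $Z-F=g^{-1}Y$ for some $g\in G$, some $Y$ with columns in $L$, and some $F$ with $\|F\|_F\le\varepsilon\sqrt M$. Put $F_i=\Pi_{V_i}F$. Expanding $\Gamma$ and using $\|A^\top B\|_*\le\|A\|_F\|B\|_F$ gives
$$M\|\Gamma(Z)-\Gamma(Z-F)\|_K\le\sum_i\sqrt{\frac{q_i}{k_i}}\Big(\|Z_i\|_F\|F_i\|_F+\|F_i\|_F^2\Big)\le6\varepsilon M.$$
So $\Gamma(Z)$ lies within $6\varepsilon$ of the image of some $P_\psi$.

Since $b\le\mu$, we have $2^bb!\le(2n)^{M/s^2}$. Step 1 and Lemma 3 now yield
$$\mathbb P(\Delta(Z)\le\varepsilon^2M)\le\tfrac3{25}+(2n)^{M/s^2}(C\varepsilon)^{M/2}.$$
This is at most $1/4$ for $\varepsilon=cn^{-2/s^2}$. By (3),
$$\mathbb E\Delta(U)\ge cn^{-C/r}M/\dim V'.$$
For the first choice of $V'$, (4) gives $M/n\ge cr^2n/p\ge cr\theta_r$. For the second, $\dim V'=6s\mu$, so $M/\dim V'=s/6\ge cr$. This proves both claims. ∎

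**Theorem 1 (Lower bound).** *For every closed $G\le O(n)$ with $\dim G\le p$, and every $S$,*
$$\mathrm{Avg}(G,S)\ge c\sum_{i=2}^n\sigma_i^2\big(\omega_i+n^{-C/i}\theta_i^5\big),\qquad\mathrm{Max}(G,S)\ge c\sum_{i=2}^n\sigma_i^2\,n^{-C/i}\theta_i^4.$$

*Proof.* The terms $\omega_i$ come from (2). For the others, put $\Phi(U)=\min_{g\in G}\|DgU\|_F^2$. Let $u_1,\dots,u_n$ be the images under $Q$ of a left singular basis of $S$, and let $U_r=(u_1,\dots,u_r)$. With $\sigma_{n+1}=0$, summation by parts gives
$$\min_{g\in G}\|DgQS\|_F^2\ge\sum_{r=1}^n(\sigma_r^2-\sigma_{r+1}^2)\,\Phi(U_r).\tag{5}$$

For $r\ge r_0$, take $L=\mathrm{span}(t_1,\dots,t_\ell)$ with $\ell=\lfloor c_0\theta_rn\rfloor$. Since $\theta_rn\ge r$, we have $\ell\ge1$. By (1), $\Phi\ge\omega_{\ell+1}\Delta\ge(c_0\theta_r)^4\Delta$. Proposition 1 therefore gives
$$\mathbb E\,\Phi(U_r)\ge c\,r\,n^{-C/r}\theta_r^5.\tag{6}$$

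For the worst case, one $Q$ must work for all $r$. For each $r_j=2^jr_0\le n$, Proposition 1 supplies an $r_j$-frame $U^{(j)}$ with $\Phi(U^{(j)})\ge cr_jn^{-C/r_j}\theta_{r_j}^4$. Since $r_0+\dots+r_j<2r_j$, we can choose $Q$ so that, for every $j$, the span of the first $\min(n,2r_j)$ vectors $u_i$ contains the columns of $U^{(j)}$. The value of $\Phi$ on a frame depends only on its span, and increases with that span. Taking $2r_j\le r<4r_j$, we obtain for this $Q$ and all $r\ge2r_0$
$$\Phi(U_r)\ge c\,r\,n^{-C/r}\theta_r^4.\tag{7}$$

For $2\le r<2r_0$, (2) gives $\Phi(U_r)\ge\omega_2\ge n^{-4}$. After adjusting the constants, (6) and (7) thus hold for all $r\ge2$.

Finally, for $m=4,5$ the sequence $a_i=n^{-C/i}\theta_i^m$ is increasing, so $ra_r\ge\sum_{i=2}^ra_i$. Substitute this into (5) and sum by parts again. ∎

### 2.2 A group that attains the bounds

The extremal group is a product of rotation groups, placed so that each low frequency is spread evenly over its blocks.

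**Theorem 2 (Construction).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n$ and $p$, some closed connected $G\le O(n)$ with $\dim G\le p$ satisfies, for every $S$,*
$$\mathrm{Avg}(G,S)\le\sum_i\sigma_i^2\big((1+\varepsilon)\omega_i+C_\varepsilon\theta_i^5\big),\qquad\mathrm{Max}(G,S)\le C_\varepsilon\sum_i\sigma_i^2\theta_i^4.$$

*Proof.* Fix an integer $h\ge2$, and put
$$b=\lceil n^2/p\rceil\le2n^2/p,\qquad k=\lfloor n/b\rfloor,\qquad k'=\lfloor k/h\rfloor.$$
Let $j(i)=i+\lfloor(i-1)/(h-1)\rfloor$, the $i$th positive integer not divisible by $h$. For $i\le k'$, define
$$E_i=\mathrm{span}\big(\{t_{j(i)}\}\cup\{t_{hu}:(i-1)b<u<ib\}\big).$$
These spaces have dimension $b$ and are mutually orthogonal. Also $E_i\subset\mathrm{span}(t_1,\dots,t_{hib})$. Choose an orthonormal basis $e_{i1},\dots,e_{ib}$ of $E_i$ with
$$b^{-1/2}\sum_{\beta=1}^be_{i\beta}=t_{j(i)}.$$
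Decompose $\mathbb R^n$ orthogonally into blocks $H_1,\dots,H_b$ of dimensions $k_\beta\in\{k,k+1\}$, with $e_{1\beta},\dots,e_{k'\beta}\in H_\beta$. Set
$$G=SO(H_1)\times\dots\times SO(H_b).$$
Then $\dim G\le nk/2\le p$.

Let $u_i$ be as in the proof of Theorem 1, so that $\|DgQS\|_F^2=\sum_i\sigma_i^2\|Dgu_i\|^2$. A QR decomposition in each block gives one $g\in G$ with
$$\Pi_{H_\beta}gu_i=\sum_{l\le i}R^\beta_{li}e_{l\beta},\qquad R_{ii}^\beta\ge0\qquad(i\le k').$$
The determinants can be made positive because $k'<k$.

If $i>k'$, then $i>n/(hb)$, so $\theta_i\ge1/(2h)$. The trivial bound $\|Dgu_i\|^2\le\pi^4$ then suffices for both claims.

If $i\le k'$, then $gu_i\in\mathrm{span}(t_1,\dots,t_{hib})$ and $ib/n\le2\theta_i$. By (1), $\|Dgu_i\|^2\le(2\pi h\theta_i)^4$. This proves the bound on $\mathrm{Max}$.

For the average, generate the $u_i$ by applying Gram–Schmidt to independent standard Gaussian vectors $z_i$. The $i$th normalizing factor $\rho_i$ has law $\chi_{n-i+1}$ and is independent of the frame. The product $\rho_iR^\beta_{ii}$ is the distance from $\Pi_{H_\beta}z_i$ to the span of the earlier projected vectors, so it has law $\chi_{k_\beta-i+1}$. Since $\sqrt{\nu-1}\le\mathbb E\chi_\nu\le\sqrt\nu$, we get $\mathbb ER_{ii}^\beta\ge\sqrt{(k-i)/n}$. Hence
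$$\mathbb E\langle gu_i,t_{j(i)}\rangle\ge\sqrt{\frac{b(k-i)}n}\ge1-\frac{(i+1)b}n.$$
The error $w_i=gu_i-t_{j(i)}$ therefore satisfies $\mathbb E\|w_i\|^2\le8\theta_i$. It also lies in $\mathrm{span}(t_1,\dots,t_{hib})$, so
$$\mathbb E\|Dgu_i\|^2\le(1+1/h)\,\omega_{j(i)}+8(1+h)(2\pi h)^4\theta_i^5.$$

For $i<h$ we have $j(i)=i$. For $i\ge h$ we have $\lfloor j(i)/2\rfloor/\lfloor i/2\rfloor\le1+2/(h-1)$. The formulas for $\omega_j$, with the concavity of sine on $[0,\pi/2]$, give $\omega_{j(i)}\le(1+2/(h-1))^4\omega_i$. Taking $h$ large in terms of $\varepsilon$ completes the proof. ∎

**Remark 1.** The exponent 5 has two sources. The unavoidable error in component $i$ occupies a fraction of order $\theta_i$ of the frequencies, which costs $\theta_i^4$ per unit of energy. For a random orientation, that error has energy of order $\theta_i$. For the worst orientation, it has energy of order one.

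### 2.3 Variations in the explainability loss

For groups of small dimension, changing the loss does not help.

**Theorem 3 (Lipschitz losses).** *Let $S\ne0$ have stable rank $r=\|S\|_F^2/\|S\|^2$, and suppose $\kappa=p/(nr)\le1/2$. Let $\eta$ be $\lambda$-Lipschitz on $O(n)S$ in the Frobenius norm. Every closed $G\le O(n)$ with $\dim G\le p$ satisfies*
$$\mathbb E\sup_{g\in G}\big|\eta(gQS)-\mathbb E\eta(QS)\big|\le C\lambda\|S\|_F\sqrt{\kappa\log\frac1\kappa+\frac{\log n}r}.$$

*Proof.* The map $Q\mapsto\eta(QS)$ is $\lambda\|S\|$-Lipschitz. Multiplication by a fixed reflection shows that its means on the two components of $O(n)$ differ by at most $2\lambda\|S\|$.

Take the $\kappa$-net $\mathcal N$ from Lemma 2. Each $gQ$ is Haar distributed. By (F4) and a union bound, the left side is at most
$$\kappa\lambda\|S\|_F+C\lambda\|S\|\Big(1+\sqrt{\log(2|\mathcal N|)/n}\Big).$$
Since $\kappa\ge1/n$, we have $\log(2|\mathcal N|)\le C(p\log(1/\kappa)+n\log n)$. Now substitute $\|S\|=\|S\|_F/\sqrt r$. ∎

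For the smoothness loss, one can take $\lambda=2\pi^4\|S\|_F$. The mean loss before descrambling is $\bar\omega\|S\|_F^2$, where $\bar\omega=n^{-1}\sum_j\omega_j$.

### 2.4 Descrambling after training

The Haar model is exact for trained linear networks, by a standard equivariance argument.

**Proposition 2.** *Initialize a deep linear NN with independent centred Gaussian weights, using one variance per layer. Train it by gradient descent on a differentiable function of the product of its weight matrices. At every step, the preactivations $S$ of any hidden layer on fixed inputs satisfy*
$$\mathbb E\min_{g\in G}\|DgS\|_F^2=\mathbb E\,\mathrm{Avg}(G,S).$$

*Proof.* For fixed $Q\in O(n)$, the map $(W_k,W_{k+1})\mapsto(QW_k,W_{k+1}Q^\top)$ is a linear isometry that preserves the training loss. It therefore commutes with gradient descent. It also preserves the initial law and sends $S$ to $QS$. So $S$ and $QS$ have the same law. ∎

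**Remark 2.** We do not claim this invariance for trained nonlinear networks. The worst-case upper bound in Theorem 2 applies to them without any assumption.

### 2.5 Groups that rearrange neurons

The framework of [2] allows any matrix group. The original proposal [1] also asks that the group contain all permutations of the neurons. Under that requirement there is no intermediate regime.

**Proposition 3.** *A closed $G\le O(n)$ containing the permutation matrices is either finite or contains $SO(\mathbf 1^\perp)\cong SO(n-1)$.*

*Proof.* Under conjugation by permutations, $\mathfrak{so}(n)=\Lambda^2(\mathbf 1^\perp)\oplus(\mathbf 1\wedge\mathbf 1^\perp)$. The summands are the inequivalent irreducible modules with partitions $(n-2,1,1)$ and $(n-1,1)$ [15]. A nonzero $\mathfrak g$ thus contains one of them. The bracket $[\mathbf 1\wedge x,\mathbf 1\wedge y]$ is a nonzero multiple of $x\wedge y$ for $x,y\in\mathbf 1^\perp$, so $\mathfrak g$ contains the first summand in either case. ∎

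By Theorem 3 with $p=n$, the finite alternative removes only a vanishing fraction of the average smoothness loss when the stable rank is much larger than $\log n$.

**Remark 3.** Below rank $\log n$, permutations do help, so a factor of the form $n^{-C/i}$ is needed in Theorem 1. Let $S$ have $r\ge2$ equal nonzero singular values and $\|S\|_F=1$. Put $m=\lfloor n^{1/(2r)}\rfloor$.

Divide $[-\sqrt m,\sqrt m]$ into $m$ equal intervals, and round each entry of $\sqrt n\,U_r$ to the nearest midpoint. The entries have fourth moment at most 3, so the mean squared error per entry is at most $4/m$. The rounded matrix has at most $\sqrt n$ distinct rows. Listing equal rows consecutively leaves at most $\sqrt n$ jumps, and hence
$$\mathrm{Avg}(\text{permutations},S)\le C(1/m+m/\sqrt n)\le Cn^{-1/(2r)}.$$
This computation is for finite differences, and (1) transfers it to the Fourier stencil. The bound tends to zero when $r=o(\log n)$.

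**Remark 4.** The proposition on convolutional layers in [2, Section 2.4] states that their optimal descrambler permutes the neurons. Its proof replaces $T\Pi^\top T^\top$ by $\Pi^\top$, where $T$ is the Fourier basis and $\Pi$ is a permutation. These matrices differ in general. For even $n$, take the convolution $W=vv^\top$ with $v_j=(-1)^j/\sqrt n$, and whitened inputs. The optimum (2) is zero. Every permutation has positive loss, since no rearrangement of $v$ is constant.

## 3 Examples

Write $\asymp$ for equality up to constant factors. All infima below are over closed $G\le O(n)$ with $\dim G\le p$.

### 3.1 Layers with a flat spectrum

**Corollary.** *Let $\|S\|_F=1$, and let $S$ have $r\ge\log n$ equal nonzero singular values. Then, with absolute constants,*
$$\inf_G\mathrm{Avg}(G,S)\asymp\Big(\frac rn\Big)^4+\min\Big\{1,\frac{nr}p\Big\}^5,\qquad\inf_G\mathrm{Max}(G,S)\asymp\min\Big\{1,\frac{nr}p\Big\}^4.$$

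*Proof.* Theorem 2 gives the upper bounds. In Theorem 1, keep the indices $r/2<i\le r$. They satisfy $i\ge2$, $n^{-C/i}\ge e^{-2C}$, $\theta_i\ge\theta_r/2$ and $\omega_i\ge(r/2n)^4$. ∎

Put $p_*=n^{9/5}r^{1/5}$, so that $(nr/p)^5=(r/n)^4(p_*/p)^5$. For $\log n\ll r\ll n$, Theorems 1–3 give three regimes.

| Dimension allowed | Least average loss |
|---|---|
| $p\ll nr$ | $(1-o(1))\,\bar\omega$, as with no descrambling |
| $nr\le p\le p_*$ | of order $(nr/p)^5$ |
| $p\gg p_*$ | $1+o(1)$ times the optimum (2) |

**Remark 5.** The threshold is the price of requiring a group. A product of at most $r$ Householder reflections sends $u_1,\dots,u_r$ to $t_1,\dots,t_r$. Such products attain (2) with fewer than $nr$ parameters.

### 3.2 Layers with a slowly decaying spectrum

Let $\sigma_i^2=i^{-\beta}$ with $1<\beta<5$ fixed, and let $p\ge n\log n$. Summing the bounds in Theorems 1 and 2 gives
$$\inf_G\mathrm{Avg}(G,S)\asymp(p/n)^{1-\beta},$$
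with constants depending on $\beta$. The optimum (2) has order $n^{1-\beta}$, so the best group loses a factor of order $(n^2/p)^{\beta-1}$. For these layers, matching the result of [2] up to a constant requires dimension of order $n^2$, even on average.

## 4 Conclusion

The orthogonal optimum of [2] survives a substantial reduction of the group for typical layers of low rank. For flat rank $r\ge\log n$, the reduction stops at dimension $n^{9/5}r^{1/5}$. For worst-case orientations, and for the slowly decaying spectra above, only a constant factor of the dimension can be saved. Products of rotation groups are optimal up to constants among all closed subgroups, and their descramblers are computed by QR decompositions in each block.

Our constants are not optimized, so the bounds do not give numerical predictions for narrow networks. Two questions remain open: the leading constant in the intermediate regime, and the exact trade-off at ranks below $\log n$, where the component group matters.
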